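# DRIFT AND VOLATILITY IN REINFORCEMENT LEARNING: THE FOUR REGIMES OF DIFFUSIVE DISTRIBUTION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the transition kernel of an episodic MDP diffuses at rate $\nu$, the minimax regret per episode scales as $\nu^{1/4}$. We ask how much of this cost comes from the predictable part of the movement and how much from its volatility. Suppose the expected one-episode change of the kernel is at most $\mu$. With $n=SA$ state–action pairs and horizon $H$, we prove that the minimax regret per episode is, up to logarithmic factors,

$$H\min\Big\{(nH^2\nu)^{1/4},\ \big(n(H\mu+H^2\nu)\big)^{1/3},\ (n^2H\mu)^{1/3}\Big\},$$

for polynomially small $\mu$, long runs, $A\le S$ and $H\gtrsim\log S$. Smooth latent random walks therefore cost at most order $\nu^{1/3}$, without margin or mixing assumptions, and a memory of order $\nu^{-2/3}$ achieves this. Volatility still has a price, because multi-step planning turns zero-mean changes of the kernel into predictable changes of value. This effect can multiply the effective drift by $SA$, and an entropy argument shows that it can do no more.

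**Keywords.** diffusive distribution shift; predictable drift; martingales; dynamic regret; minimax lower bounds.

## 1 INTRODUCTION

An agent in a changing environment must decide how long to trust its experience. Anonymous (2027) studies this question under *diffusive distribution shift*, where the mean squared displacement of the kernel over $\ell$ episodes is at most $\nu\ell$. That paper balances estimation error against the mismatch between old and current dynamics. It obtains a data lifetime of order $\nu^{-1/2}$ and a minimax regret of order $H(SAH^2\nu)^{1/4}$ per episode.

The leading examples of the model are smooth functions of a latent random walk, whose increments are almost unpredictable. Its hard instances behave differently. They redraw the best action at random times, so the current best action is *expected* to deteriorate. A displacement bound cannot distinguish these two kinds of movement. Which of them does the agent pay for?

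If policy values were affine in the kernel, zero-mean changes would leave the expected value of yesterday's optimal policy intact. In an MDP, however, transition probabilities multiply along a trajectory. Correlated fluctuations then produce a systematic change of value, as in Itô's formula. We determine the cost of this effect. Our contributions are the following.

**The joint minimax rate.** Let $\mu$ bound the predictable drift of the kernel, and let $n=SA$. As $\nu$ increases with $\mu$ fixed, the regret passes through four regimes.

| Range of $H^2\nu$ | Regret per episode |
|---|---|
| below $n^{1/3}(H\mu)^{4/3}$ | $H(nH^2\nu)^{1/4}$ |
| from $n^{1/3}(H\mu)^{4/3}$ to $H\mu$ | $H(nH\mu)^{1/3}$ |
| from $H\mu$ to $nH\mu$ | $H(nH^2\nu)^{1/3}$ |
| above $nH\mu$ | $H(n^2H\mu)^{1/3}$ |

The known fourth-root bound is sharp only in the first row.

**Learning across large displacements.** During the optimal memory span, policy values can move by far more than the accuracy we seek. We show that the stationary learning rate $\sqrt{n/W}$ remains attainable over such a span of $W$ episodes.

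**A lower bound created by planning.** We construct MDPs in which the best action loses its advantage through zero-mean changes alone. The drift is spent on slowly restoring many rows in parallel, which produces the extra factor $n$ in the last row.

## 2 MDPs WITH DRIFT AND VOLATILITY

This section defines the process class and the learning objective.

### 2.1 Model

An MDP has $S$ states, $A$ actions and horizon $H$, all at least two. The rewards $r_h(s,a)\in[0,1]$ and the initial distribution are fixed and known. Episode $k\in[K]$ uses one kernel $P_k$ at every stage. The random path $(P_k)$ is independent of the agent's randomization and of the noise that generates transitions.

We call $z=(s,a)$ a *row* and write $\|P-Q\|=\max_z\frac12\|P(z)-Q(z)\|_1$. Let $\mathcal E_k=\sigma(P_1,\dots,P_k)$.

**Assumption 2.1 (Drift and volatility).** *For parameters $\mu,\nu\in(0,1]$ and all $k<k+\ell\le K$,*

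$$\big\|\mathbb E[P_{k+1}\mid\mathcal E_k]-P_k\big\|\le\mu,\qquad \mathbb E\big[\|P_{k+\ell}-P_k\|^2\mid\mathcal E_k\big]\le\nu\ell .$$

Let $\mathcal C(\mu,\nu)$ be the set of path laws with these properties. The second condition is the assumption of Anonymous (2027), and it is vacuous for $\nu=1$.

By Jensen's inequality, it suffices to verify both conditions in a larger filtration. Adding a mixture label to the filtration shows that $\mathcal C(\mu,\nu)$ is convex.

### 2.2 Policy Learning Problem

Before episode $k$, the agent uses its past observations to draw a deterministic, stage-dependent Markov policy $\pi_k$. This includes randomized Markov policies, which are mixtures of deterministic ones.

Let $V^\pi_{Q,h}(s)\in[0,1]$ be the value under kernel $Q$, **divided by $H$**. Let $V_Q^\pi$ be its average over the initial state at stage one. Fix a policy $\pi_Q$ that is optimal from every state and stage, and put $V^\star_Q=V_Q^{\pi_Q}$. We study

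$$\mathrm{Reg}_K=H\sum_{k=1}^K\big(V^\star_{P_k}-V^{\pi_k}_{P_k}\big),\qquad \mathfrak R_K(\mu,\nu)=\inf_{\text{agents}}\ \sup_{\mathcal C(\mu,\nu)}\mathbb E[\mathrm{Reg}_K],$$

for the worst choice of rewards and initial distribution.

Throughout, $L=\log(SAH/\mu)$, and $c,C$ are universal constants. The symbol $\Lambda$ denotes a factor at most $(SAHL)^C$ that may change between occurrences. We write $\overline{\mathbb E}$ for expectation averaged over $k\in[K]$.

## 3 THE LIFETIME OF AN OPTIMAL POLICY

We first bound the effect of volatility on values, and then determine how long an optimal policy stays useful.

### 3.1 Two Bounds on the Effect of Volatility

Let $d^\pi_{Q,h}(z)$ be the probability of using row $z$ at stage $h$. Sums over $h$ run over $1\le h<H$, and $d_Q^\pi=\sum_hd^\pi_{Q,h}$. Define

$$\mathrm{He}^2(p,q)=\sum_s\big(\sqrt{p(s)}-\sqrt{q(s)}\big)^2,\qquad D(P,Q)=\sum_z\mathrm{He}^2(P(z),Q(z)).$$

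**Lemma 3.1 (Curvature of values).** *The remainder*

$$R=V_P^\pi-V_Q^\pi-\sum_{h,z}d^\pi_{Q,h}(z)\,(P-Q)(z)V^\pi_{Q,h+1}$$

*satisfies*

$$|R|\le\min\Big\{H^2\|P-Q\|^2,\ \ CHD(P,Q),\ \ 4H\sum_zd_Q^\pi(z)\mathrm{He}^2(P(z),Q(z))\Big\}.$$

The diffusion rate controls the first bound. The drift alone controls the second, because fluctuations consume the entropy of a row and only drift can restore it.

**Lemma 3.2 (Entropy budget).** *Let $K\ge1/(2\mu)$ and $P_{K+1}=P_K$. For deterministic times $1=t_0<\dots<t_r=K+1$ with gaps at most $1/\mu$,*

$$\sum_{i=1}^r\mathbb E\max_{t_{i-1}\le u,v\le t_i}D(P_u,P_v)\le CL^3n\mu K .$$

### 3.2 The Effective Drift

Define

$$\beta=H\mu+\min\{H^2\nu,\ nH\mu\}.$$

Divide the episodes into blocks of length $W$. For episode $k$, let $P^\circ$ be the first kernel of its block.

**Proposition 3.3 (Persistence of optimal policies).** *If $K\ge1/(2\mu)$, $W\le1/\mu$ and $W$ divides $K$, then*

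$$\overline{\mathbb E}\big[V^\star_{P_k}-V_{P_k}^{\pi_{P^\circ}}\big]\le CL^3\beta W .$$

This loss is linear in $W$, although individual values may move by order $H\sqrt{\nu W}$. Balancing it against a learning cost $\sqrt{n/W}$ suggests the lifetime

$$W_\star=\big\lceil(n/\beta^2)^{1/3}\big\rceil .$$

It remains to show that this learning cost is attainable while the kernel moves.

## 4 LEARNING WITH KNOWN DRIFT AND DIFFUSION RATES

We describe the agent and then state matching upper and lower bounds.

### 4.1 Algorithm Design

Suppose first that the law of the path is known. The following algorithm learns the policy that was optimal when the block began.

> **Algorithm 1: posterior sampling of the block's first kernel**
>
> 1. Discard all observations every $W_\star$ episodes.
> 2. Before episode $k$, draw $Q'$ from the conditional law of $P^\circ$ given the current block's history.
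> 3. Execute $\pi_{Q'}$, and add $Q'$ and the trajectory to that history.

Below, $C_0$ is a sufficiently large universal constant.

**Proposition 4.1 (Learning under displacement).** *Let $\mu\le(SAH)^{-C_0}$, and let $K\ge1/(2\mu)$ be a multiple of $W_\star$. For every law in $\mathcal C(\mu,\nu)$, Algorithm 1 satisfies*

$$\overline{\mathbb E}\big[V_{P_k}^{\pi_{P^\circ}}-V_{P_k}^{\pi_k}\big]\le C\sqrt{nL^3/W_\star}+\Lambda\mu^{5/12}.$$

**Two time scales.** The proof expands values around a model fitted to about $\mu^{-1/2}$ recent episodes. On the relevant rows, this model has error of order $\mu^{1/4}$. The block's first kernel has error of order $\mu^{1/6}$. Both exceed the target $\mu^{1/3}$, but the bias is bounded by their product $\mu^{5/12}$.

**Removing the prior.** Minimax duality turns these guarantees into one randomized agent that works for the entire class.

### 4.2 Regret Guarantees and Minimax Optimality

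**Theorem 4.2 (Upper bound).** *Let $\mu\le(SAH)^{-C_0}$ and $K\ge1/\mu$. There is an agent that discards its observations every $W_\star$ episodes and satisfies, for every law in $\mathcal C(\mu,\nu)$,*

$$\mathbb E[\mathrm{Reg}_K]\le CL^3HK(n\beta)^{1/3}.$$

**Theorem 4.3 (Lower bound).** *Let $S\ge64$, $H\ge4\log_2S$ and $\mu\le(SAH)^{-5}$. Put $n'=S\min\{S,A\}$ and $\beta'=H\mu+\min\{H^2\nu,n'H\mu\}$. For every $K$,*

$$\mathfrak R_K(\mu,\nu)\ge cHK\min\big\{(nH^2\nu)^{1/4},(n\beta')^{1/3}\big\}.$$

*This holds even for agents that know the law of the path.*

**Corollary 4.4 (The four regimes).** *Under the hypotheses of both theorems, if $A\le S$ and $K\ge1/\nu$, then*

$$\mathfrak R_K(\mu,\nu)=\widetilde\Theta\Big(HK\min\Big\{(nH^2\nu)^{1/4},\ \big(n(H\mu+H^2\nu)\big)^{1/3},\ (n^2H\mu)^{1/3}\Big\}\Big),$$

*where $\widetilde\Theta$ hides powers of $\log(SAHK)$.*

**Smooth latent walks.** Let $P_k=P_{\theta_k}$ and $\theta_{k+1}=\theta_k+\sigma\xi_{k+1}$, with independent centered innovations of variance at most one. Suppose the first two derivatives of $\theta\mapsto P_\theta$ have norms at most $L_1,L_2>0$. Taylor's theorem gives Assumption 2.1 with $\nu=L_1^2\sigma^2$ and $\mu=L_2\sigma^2/2$.

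As $\sigma\to0$, Theorem 4.2 improves the regret per episode from $\widetilde O(\nu^{1/4})$ to $\widetilde O(\nu^{1/3})$. The agent needs neither the map nor the latent state. Anonymous (2027, Appendix L) suggests that smooth subclasses could be easier given margin, observability or mixing conditions. None of these is required.

**Martingale kernels.** Every martingale path belongs to $\mathcal C(1/K,1)$. For $K\ge(SAH)^{C_0}$, we obtain regret $\widetilde O(H^{4/3}(SAK)^{2/3})$ with no restriction on the increments. For increments of size $K^{-1/2}$, variation-budget bounds give order $K^{5/6}$ and the diffusive bound gives order $K^{3/4}$.

**The longer memory is needed.** Restarting a fixed algorithm every $W$ episodes costs $\Omega(H\min\{1,\sqrt{n/W}\})$ per episode on some stationary MDP (Anonymous, 2027, Theorem 4.2). Thus a period shorter than $W_\star$ by more than logarithmic factors cannot attain Theorem 4.2.

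**Lower-bound intuition.** One hidden action has an advantage of order $\Delta$. To keep the agent searching, the environment must repeatedly remove that advantage. The action sends mass $\Delta$ toward a pair of downstream states. Usually this mass is withdrawn. With probability $\Delta$, it instead grows to order one and selects one member of the pair, so the expected change of the row is zero. The same coin makes the selected state lose value. The advantage therefore disappears in every outcome.

This mechanism needs several transitions. For $H=2$, the remainder in Lemma 3.1 vanishes, and our upper-bound proof works with $\beta=H\mu$.

## 5 CONCLUSION

The cost of diffusive shift depends separately on drift and volatility. Volatility acts through the curvature of the value function, and entropy limits its effect to $SA$ times the drift.

Three limitations remain. The prior-free agent comes from a minimax argument, uses $(\mu,\nu)$, and is not shown to be computationally efficient. The sharp rates require polynomially small $\mu$. For $A>S$, our bounds can differ by a factor $(A/S)^{1/3}$.

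## A APPENDIX ORGANIZATION

Appendix B discusses earlier work, and Appendix C collects tools. Appendix D proves the results of Section 3. Appendices E and F complete the upper bound. Appendix G proves the lower bound and can be read independently.

## B RELATED WORK

**Nonstationary RL.** The closest work is Anonymous (2027), from which we take the model and the use of randomly timed refreshes in the lower bound. Variation-budget methods have regret of order $B^{1/3}K^{2/3}$ for realized path length $B$ (Mao et al., 2021; Wei and Luo, 2021). Zhang et al. (2026) bound tracking errors through the length and curvature of the path. These measures do not separate predictable from unpredictable movement.

**Adversarial transitions.** The guarantees of Jin et al. (2023) charge the kernel perturbation to first order, which is too large on our blocks. Fully adversarial transitions require regret exponential in the horizon (Wang et al., 2026). Restarting these algorithms therefore does not give Theorem 4.2.

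**Evolving bandits.** Slivkins and Upfal (2008) study Brownian arm means, and Jia et al. (2023) study means that are smooth in time. Values in these problems are linear in the evolving parameters.

**Techniques we borrow.** Our analysis of posterior sampling follows the approach of Russo and Van Roy (2016). Sampling a slowly changing benchmark appears in Min and Russo (2023). General potentials and minimax duality are used by Lattimore and Szepesvári (2019), and duality for RL by Bongole et al. (2024).

Our potential is related to the coordinate entropy of Bubeck and Sellke (2020) and the clique regularizer of Erez and Koren (2021). Posterior occupancy measures appear in Tarbouriech et al. (2023). The product of two errors is the principle behind doubly robust estimation (Kallus and Uehara, 2020). Entropy bounds for martingales of probability vectors are classical (see Neyman, 2013). The telescoping in Proposition 3.3 is the convexity argument behind Doob's upcrossing inequality.

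## C IMPORTED RESULTS AND BASIC TOOLS

We use the following result only for the first branch of Corollary 4.4.

**Lemma C.1 (Anonymous, 2027, Theorem 4.1).** *If $W_\nu=\sqrt n/(H\sqrt\nu)\in[1,K]$, some agent has expected regret*

$$\widetilde O\big(H\sqrt{nK}+HK(nH^2\nu)^{1/4}+HSnK/W_\nu\big)$$

*under the second condition of Assumption 2.1.*

The simulation identity and the law of total variance state that

$$V_P^\pi-V_Q^\pi=\sum_{h,z}d^\pi_{Q,h}(z)(P-Q)(z)V^\pi_{P,h+1},\qquad \sum_{h,z}d^\pi_{Q,h}(z)\mathrm{Var}_{Q(z)}V^\pi_{Q,h+1}\le1. \tag{1}$$

Total variation is at most $\mathrm{He}$, so $|(p-q)f|\le\mathrm{span}(f)\mathrm{He}(p,q)$. Centering $f$ and writing $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ also gives

$$|(p-q)f|\le2\mathrm{He}(p,q)\sqrt{\mathrm{Var}_qf}+\mathrm{span}(f)\mathrm{He}^2(p,q). \tag{2}$$

Finally, for every stage $h$,

$$\sum_z\Big(\sqrt{d^\pi_{P,h}(z)}-\sqrt{d^\pi_{Q,h}(z)}\Big)^2\le H\sum_zd^\pi_Q(z)\mathrm{He}^2(P(z),Q(z)). \tag{3}$$

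To see this, consider the trajectory law that uses $Q$ for the first $i$ transitions and $P$ afterward. The laws indexed by $i-1$ and $i$ have squared Hellinger distance $\sum_zd^\pi_{Q,i}(z)\mathrm{He}^2(P(z),Q(z))$. The triangle inequality, Cauchy–Schwarz and data processing give (3).

## D PROOFS FOR SECTION 3

### D.1 Proof of Lemma 3.1

Put $g_h=V^\pi_{P,h}-V^\pi_{Q,h}$. By (1),

$$R=\sum_{h,z}d^\pi_{Q,h}(z)(P-Q)(z)g_{h+1}.$$

Since $\mathrm{span}(g_{h+1})\le2(H-h-1)\|P-Q\|$, the first bound follows.

**Step 1: Prove the occupancy-weighted bound.** Let

$$\kappa=\sum_zd_Q^\pi(z)\mathrm{He}^2(P(z),Q(z)),\qquad T=\sum_{h,z}d^\pi_{Q,h}(z)\mathrm{Var}_{Q(z)}g_{h+1}.$$

Inequality (2) gives $|R|\le2\sqrt{\kappa T}+2\kappa$. Along a trajectory of $(\pi,Q)$, set $a_h=(P-Q)(z_h)V^\pi_{P,h+1}$. The Bellman equations yield

$$\sum_ha_h=g_1(s_1)+\sum_h\big(g_{h+1}(s_{h+1})-Q(z_h)g_{h+1}\big).$$

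The terms on the right are orthogonal. Hence $T\le\mathbb E(\sum_ha_h)^2\le H\kappa$, which proves the third bound.

**Step 2: Prove the uniform bound.** Put $\chi=HD(P,Q)\ge\kappa$. Apply (2) to each $a_h$, followed by Cauchy–Schwarz and (1):

$$T\le8\chi\,\mathbb E\sum_h\mathrm{Var}_{Q(z_h)}V^\pi_{P,h+1}+2\chi^2\le16\chi(1+T)+2\chi^2 .$$

If $\chi\le1/32$, then $T\le33\chi$ and $|R|\le C\chi$. Otherwise, apply (1) and (2) directly to the definition of $R$ to get $|R|\le1+2\sqrt\chi+\chi\le C\chi$. □

### D.2 Proof of Lemma 3.2

**Step 1: Bound the increments along a partition.** Let $\gamma=\mu/S$ and $\Phi(p)=\sum_s(p(s)+\gamma)\log(p(s)+\gamma)$. We use

$$a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2. \tag{4}$$

Together with $|\sqrt a-\sqrt b|\le|\sqrt{a+\gamma}-\sqrt{b+\gamma}|+\sqrt\gamma$, this gives

$$\tfrac12\mathrm{He}^2(p,q)\le\Phi(p)-\Phi(q)-\langle\nabla\Phi(q),p-q\rangle+\mu .$$

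The gradient has span at most $L$, so $\Phi$ varies by at most $L$ on the simplex. For $q=P_u(z)$ and $p=P_v(z)$ with $u<v$, the inner product has expectation at most $L\mu(v-u)$ in absolute value. Telescoping along any deterministic increasing sequence $(u_j)$ gives

$$\sum_j\mathbb ED(P_{u_j},P_{u_{j+1}})\le2n(L+L\mu K+\mu K)\le8Ln\mu K .$$

**Step 2: Pass to diameters.** Bisect every interval $[t_{i-1},t_i]$ repeatedly until all pieces have length one. There are $O(L)$ levels, and each forms a partition covered by Step 1. Every time in the interval is joined to $t_{i-1}$ by at most one piece per level.

Since $\sqrt D$ is a metric, the $D$-diameter of the interval is at most $CL$ times the sum of the endpoint distances $D$ over all its pieces. Summing over intervals and levels proves the lemma. □

### D.3 Proof of Proposition 3.3

For $u\le v$, apply Lemma 3.1 with $Q=P_u$, $P=P_v$ and $\pi=\pi_{P_u}$. The coefficients of the linear term are $\mathcal E_u$-measurable. Therefore

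$$\mathbb EV^\star_{P_v}\ge\mathbb EV_{P_v}^{\pi_{P_u}}\ge\mathbb EV^\star_{P_u}-\varepsilon(u,v),$$

where

$$\varepsilon(u,v)=H\mu(v-u)+\min\{H^2\nu(v-u),\ CH\,\mathbb ED(P_u,P_v)\}.$$

Let $k$ lie in the block starting at $u$. Applying the inequality to $(u,k)$ and to $(k,u+W)$ gives

$$\mathbb E\big[V^\star_{P_k}-V_{P_k}^{\pi_{P_u}}\big]\le\mathbb E\big[V^\star_{P_{u+W}}-V^\star_{P_u}\big]+\varepsilon(u,k)+\varepsilon(k,u+W).$$

Summed over $k$, the first term telescopes to at most $W\le2\mu KW$. By Lemma 3.2, the other terms sum to at most $CL^3\beta KW$. □

## E PROOF OF PROPOSITION 4.1

Write $W=W_\star$ and $m=\lceil\mu^{-1/2}\rceil$. Since $H\mu\le\beta\le2nH\mu$, a sufficiently large $C_0$ ensures

$$m\le W\le\min\{\Lambda\mu^{-2/3},\,1/(2\mu)\}.$$

It also ensures $\Lambda\mu^{1/12}\le1$ for each of the finitely many factors $\Lambda$ below.

Let $\mathcal H_k$ be the block's history before episode $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$. When analyzing episode $k$, we use $\mathcal H_{k+1}$ for that history extended by episode $k$, even at the end of a block. Let $\mathcal G_k$ be generated by $\mathcal H_k$ and the entire kernel path. Given $\mathcal H_k$, the sample $Q'$ is independent of the path.

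### E.1 Two Error Scales

Split each block into *windows* of length $m$, with a possibly shorter final window. There are at most $2K/m$ windows.

Let $N(z)$ count the transitions from $z$ observed in the current window before episode $k$, at stages $h<H$. Let $\hat P$ be their empirical kernel, defined arbitrarily on unseen rows. For a large constant $C_1$, define

$$b(z)=\frac{C_1SL}{1+N(z)},\qquad \zeta(Q)=\max_z\big[\mathrm{He}(Q(z),\hat P(z))-\sqrt{b(z)}\big]_+ .$$

Put $\delta_z=\mathrm{He}(P_k(z),\hat P(z))$, so that $\delta_z^2\le2b(z)+2\zeta(P_k)^2$.

For a kernel $Q$, let $d^Q$, $\hat d^Q$ and $\tilde d^Q$ be the occupancies of $\pi_Q$ under $Q$, $\hat P$ and $P_k$, respectively. Put $\hat V_h^Q=V^{\pi_Q}_{\hat P,h}$. The two error scales are

$$\eta(Q)^2=\langle\hat d^Q,b\rangle+\zeta(P_k)^2,\qquad \epsilon(Q)^2=\eta(Q)^2+\zeta(Q)^2 .$$

A *copy* is a random kernel $Q$, chosen for each $k$, whose conditional law given $\mathcal H_k$ is that of $P^\circ$. Its dependence on the path is otherwise arbitrary. Both $P^\circ$ and $Q'$ are copies.

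**Lemma E.1 (Error scales).** *Every copy satisfies $\overline{\mathbb E}\eta^2\le\Lambda\mu^{1/2}$ and $\overline{\mathbb E}\epsilon^2\le\Lambda\mu^{1/3}$. In particular, $\overline{\mathbb E}[\eta\epsilon]\le\Lambda\mu^{5/12}$.*

*Proof.* **Step 1: Bound $\zeta$.** Condition on the path and fix a window. For a row, let $\hat p_N$ be the empirical law of its first $N$ samples, and let $\bar p_N$ be the average of their conditional laws. Freedman's inequality, with dyadic peeling over the variance and a union bound, gives

$$|\hat p_N(s)-\bar p_N(s)|\le C\big(\sqrt{\bar p_N(s)L/N}+L/N\big)$$

for all rows, states and attained counts $N\le mH$, with probability at least $1-\mu$. On this event, $\mathrm{He}^2(\hat p_N,\bar p_N)\le CSL/N$.

By convexity, $\mathrm{He}^2(\bar p_N,P_k(z))$ is at most the $D$-diameter of the window. Thus $\zeta(P_k)^2$ is at most that diameter on the event, and at most two otherwise. Lemma 3.2 gives $\overline{\mathbb E}\zeta(P_k)^2\le\Lambda\mu m$.

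The law of $\zeta(Q)$ is the same for all copies, and $\zeta(P^\circ)\le\zeta(P_k)+\sqrt{D(P^\circ,P_k)}$. Lemma 3.2 therefore gives $\overline{\mathbb E}\zeta(Q)^2\le\Lambda\mu W$.

**Step 2: Bound the count term.** The law of $\langle\hat d^Q,b\rangle$ is also the same for all copies, so take $Q=Q'$. Apply (3) with the weights $\tilde d^{Q'}$. Since $\|b\|_\infty\le\Lambda$,

$$\langle\hat d^{Q'},b\rangle\le\Lambda\big(\langle\tilde d^{Q'},b\rangle+\zeta(P_k)^2\big).$$

The expectation of $\langle\tilde d^{Q'},b\rangle$ is the expected sum of $b$ along the observed trajectory. Each count increases by at most $H$ per episode, so these sums total at most $CSLnH\log(1+mH)$ per window. Their average is at most $\Lambda/m$. □

**Lemma E.2 (Pointwise comparisons).** *There are $\mathcal H_k$-measurable vectors $U_h\in[0,1]^S$ such that, for every $Q,h,z$,*

$$\sqrt{\hat d_h^Q(z)}\,\delta_z\le\Lambda\eta,\qquad \Big|\sqrt{\tilde d_h^Q(z)}-\sqrt{\hat d_h^Q(z)}\Big|\le\Lambda\eta, \tag{5}$$

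$$\Big|\sqrt{d_h^Q(z)}-\sqrt{\hat d_h^Q(z)}\Big|\le\Lambda\epsilon,\qquad \hat d_h^Q(z)\,\hat P(z)\big(\hat V^Q_{h+1}-U_{h+1}\big)^2\le\Lambda\epsilon^2. \tag{6}$$

*The first three bounds also hold for occupancies summed over $h$.*

*Proof.* The first bound follows from the definitions. The next two follow from (3) with the weights $\hat d^Q$. The Euclidean triangle inequality gives the summed versions.

Let $B_h^\pi(s)$ be the expected sum of $\sqrt{b(z_\tau)}$ over $h\le\tau<H$ under $(\pi,\hat P)$, starting from $s_h=s$. The simulation identity gives $|V^\pi_{Q,h}-V^\pi_{\hat P,h}|\le B_h^\pi+H\zeta(Q)$. Define

$$U_h(s)=\max_\pi\big[V^\pi_{\hat P,h}(s)-B_h^\pi(s)\big]_+ .$$

Because $\pi_Q$ is optimal from every state,

$$\hat V_h^Q-B_h^{\pi_Q}\le U_h\le V^{\pi_Q}_{Q,h}+H\zeta(Q)\le\hat V_h^Q+B_h^{\pi_Q}+2H\zeta(Q).$$

Jensen's inequality gives $\hat d_h^Q(z)\hat P(z)(B_{h+1}^{\pi_Q})^2\le H\langle\hat d^Q,b\rangle$. This proves the last bound. □

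### E.2 Occupancy Bins

We evaluate a row only with episodes whose sampled kernel assigns it a comparable occupancy. This prevents small importance weights from magnifying the errors above.

A *bin of $z$* is a pair $\alpha=(z,t)$ with $t\in\{\mu,2\mu,4\mu,\dots\}$ and $t\le H$. There are $O(nL)$ bins in total. Define

$$\mathbf 1_\alpha(Q)=\mathbf 1\{t\le d^Q(z)<2t\},\qquad w_{\alpha,h}(Q)=\mathbf 1_\alpha(Q)d_h^Q(z),$$

$$x_k(\alpha,h)=\mathbb E_kw_{\alpha,h}(P^\circ),\qquad x_k(\alpha)=\sum_hx_k(\alpha,h),$$

$$y_\alpha=\mathbb E_k\big[\mathbf 1_\alpha(Q')\hat d^{Q'}(z)\big],\qquad \lambda_\alpha=\mathbb E\big[\mathbf 1_\alpha(Q')\tilde d^{Q'}(z)\mid\mathcal G_k\big].$$

Call $\alpha$ *live* if $\mu\le x_k(\alpha)\le4y_\alpha$. This event is $\mathcal H_k$-measurable. Let $\ell_z(Q)$ indicate that $Q$ lies in a live bin of $z$, and set

$$\Gamma_z(Q)=\sum_{\text{live bins }\alpha\text{ of }z}\mathbf 1_\alpha(Q)\,d^Q(z)\,\Big|\frac{\lambda_\alpha}{x_k(\alpha)}-1\Big|.$$

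**Lemma E.3 (Replacement errors).** *For every copy and all $z,h$, each of*

$$\overline{\mathbb E}\big[\ell_z|d_h^Q(z)-\hat d_h^Q(z)|\delta_z\big],\qquad \overline{\mathbb E}\big[(1-\ell_z)\hat d^Q(z)\delta_z\big],\qquad \overline{\mathbb E}[\Gamma_z\delta_z]$$

*is at most $\Lambda\mu^{5/12}$. Moreover, $\overline{\mathbb E}\Gamma_z\le\Lambda\mu^{1/6}$.*

*Proof.* We omit the argument $z$ from occupancies.

**Step 1: Treat live bins.** Liveness gives $\mathbb E_k[\ell_zd^Q]\le4\mathbb E_k\hat d^Q$. Since $b$ is $\mathcal H_k$-measurable and $d^Q\le H$, it follows that $\mathbb E_k[\ell_zd^Q\delta_z^2]\le\Lambda\mathbb E_k\eta^2$. By (6),

$$|d_h^Q-\hat d_h^Q|\delta_z\le\Lambda\epsilon\Big(\sqrt{d^Q}+\sqrt{\hat d^Q}\Big)\delta_z .$$

Cauchy–Schwarz, (5) and Lemma E.1 prove the first bound.

**Step 2: Treat the remaining mass.** By (6), each of $d^Q,\hat d^Q$ is at most twice the other plus $\Lambda\epsilon^2$. There are three cases.

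- If $Q$ lies in no bin, then $\hat d^Q\le2\mu+\Lambda\epsilon^2$.
- If $x_k(\alpha)<\mu$, then $y_\alpha\le2\mu+\Lambda\mathbb E_k\epsilon^2$.
- If $x_k(\alpha)>4y_\alpha$, then $x_k(\alpha)\le2y_\alpha+\Lambda\mathbb E_k\epsilon^2$ implies $y_\alpha\le\Lambda\mathbb E_k\epsilon^2$.

Hence $\overline{\mathbb E}[(1-\ell_z)\hat d^Q]\le\Lambda\mu^{1/3}$. Cauchy–Schwarz and (5) prove the second bound.

**Step 3: Resample within a bin.** Given $\mathcal G_k$ and $Q$, draw $Q''$ from the $\mathcal H_k$-posterior conditioned on lying in the same bin of $z$ as $Q$. Treat "no bin" as one further class. Then $Q''$ is a copy.

On bin $\alpha=(z,t)$, we have $d^Q<2t$ and $x_k(\alpha)\ge t\,\mathbb E_k\mathbf 1_\alpha(Q)$. Therefore

$$\Gamma_z(Q)\le2\,\mathbb E\big[\ell_z(Q'')\,|\tilde d^{Q''}-d^{Q''}|\ \big|\ \mathcal G_k,Q\big].$$

The variable $\delta_z$ is $\mathcal G_k$-measurable and at most $\sqrt2$. By (5), $|\tilde d^{Q''}-\hat d^{Q''}|\delta_z\le\Lambda\eta(Q'')^2$. Step 1, applied to $Q''$, handles $|\hat d^{Q''}-d^{Q''}|\delta_z$. This proves the third bound.

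Finally, (5) and (6) give $|\tilde d^{Q''}-d^{Q''}|\le\Lambda\epsilon(Q'')$, which proves the last claim. □

**Lemma E.4 (Posterior movement).** *The quantity*

$$\mathcal I_k=\sum_{\alpha\text{ live}}\frac1{x_k(\alpha)}\sum_h\mathbb E_k\Big(\sqrt{x_{k+1}(\alpha,h)}-\sqrt{x_k(\alpha,h)}\Big)^2$$

*satisfies $\overline{\mathbb E}\mathcal I_k\le CnL^3/W$.*

*Proof.* Fix a block and a bin. Each $x_k(\alpha,h)$ is a martingale in $[0,1]$. Define

$$G_k=\mu+\sum_hx_k(\alpha,h)\log\frac{e}{x_k(\alpha,h)}\in[\mu,H].$$

Let $Z_k$ be the inner sum over $h$ in the definition of $\mathcal I_k$. Inequality (4) gives $\mathbb E_kG_{k+1}\le G_k-Z_k$. By Jensen's inequality,

$$\mathbb E_k\log G_{k+1}\le\log G_k-Z_k/G_k .$$

Thus $\mathbb E\sum_kZ_k/G_k\le L$ over the block. When the bin is live,

$$G_k\le\mu+x_k(\alpha)\log\frac{eH}{x_k(\alpha)}\le CLx_k(\alpha).$$

Each bin therefore contributes at most $CL^2$ per block. □

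### E.3 Assembly of Proposition 4.1

In sums over bins, $z$ denotes the row of $\alpha$.

**Step 1: Linearize the values.** The third bound of Lemma 3.1 and (5) give

$$\Big|V_{P_k}^{\pi_Q}-V_{\hat P}^{\pi_Q}-\sum_{h,z}\hat d_h^Q(z)(P_k-\hat P)(z)\hat V^Q_{h+1}\Big|\le\Lambda\eta^2 .$$

By (2), (5) and (6), replacing $\hat V^Q$ with $U$ costs at most $\Lambda\eta\epsilon$. Put $Y_{z,h}=(P_k-\hat P)(z)U_{h+1}$, so that $|Y_{z,h}|\le\delta_z$. The first two bounds of Lemma E.3 now show that every copy satisfies

$$\overline{\mathbb E}\Big|V_{P_k}^{\pi_Q}-V_{\hat P}^{\pi_Q}-\sum_{\alpha\text{ live},\,h}w_{\alpha,h}(Q)Y_{z,h}\Big|\le\Lambda\mu^{5/12}.$$

Apply this to $P^\circ$ and $Q'$. The terms $V_{\hat P}^{\pi_Q}$ have equal expectations. Up to $\Lambda\mu^{5/12}$, the quantity in Proposition 4.1 is therefore

$$\overline{\mathbb E}\sum_{\alpha\text{ live},\,h}\big(w_{\alpha,h}(P^\circ)-x_k(\alpha,h)\big)Y_{z,h}. \tag{7}$$

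**Step 2: Substitute an observable statistic.** From the trajectory of episode $k$, form

$$f_{\alpha,h}=\mathbf 1_\alpha(Q')\sum_{\tau<H:\,z_\tau=z}\big(U_{h+1}(s_{\tau+1})-\hat P(z)U_{h+1}\big).$$

Visits at all stages $\tau$ are used for each $h$. Separating the martingale part of the sum from its conditional means gives

$$\mathbb E[f_{\alpha,h}\mid\mathcal G_k]=\lambda_\alpha Y_{z,h},\qquad \mathbb E[f_{\alpha,h}^2\mid\mathcal G_k]\le2\lambda_\alpha v_{z,h}, \tag{8}$$

where $v_{z,h}=\mathrm{Var}_{P_k(z)}U_{h+1}+H\delta_z^2$.

Replace $Y_{z,h}$ in (7) by $f_{\alpha,h}/x_k(\alpha)$. The error is at most

$$\sum_z\overline{\mathbb E}\big[(\Gamma_z(P^\circ)+\Gamma_z(Q'))\delta_z\big]\le\Lambda\mu^{5/12}.$$

Since $f_{\alpha,h}$ is $\mathcal H_{k+1}$-measurable, we may then replace $w_{\alpha,h}(P^\circ)$ by $x_{k+1}(\alpha,h)$. Factor $x_{k+1}-x_k$ as a difference of squares and apply Cauchy–Schwarz. The resulting expression is at most $(\overline{\mathbb E}\mathcal I_k\cdot\mathcal V)^{1/2}$, where

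$$\mathcal V=2\,\overline{\mathbb E}\sum_{\alpha\text{ live},\,h}\frac{x_{k+1}(\alpha,h)+x_k(\alpha,h)}{x_k(\alpha)}f_{\alpha,h}^2 .$$

**Step 3: Bound the variance.** Replace $x_{k+1}(\alpha,h)$ by $w_{\alpha,h}(P^\circ)$ again, and use (8):

$$\mathcal V\le4\sum_{Q\in\{P^\circ,Q'\}}\overline{\mathbb E}\sum_{\alpha\text{ live},\,h}w_{\alpha,h}(Q)\frac{\lambda_\alpha}{x_k(\alpha)}v_{z,h}.$$

We have $v_{z,h}\le3H$. By Lemma E.3 and (6), replacing the ratio by one and $d^Q_h$ by $\hat d^Q_h$ costs at most $\Lambda\mu^{1/6}$. Moreover,

$$v_{z,h}\le2\mathrm{Var}_{\hat P(z)}\hat V^Q_{h+1}+2\hat P(z)(\hat V^Q_{h+1}-U_{h+1})^2+\delta_z+H\delta_z^2 .$$

With weights $\hat d_h^Q(z)$, the first term sums to at most two by (1). By (5), (6) and Lemma E.1, the others contribute at most $\Lambda\mu^{1/6}$ on average. Thus $\mathcal V\le C$, and Lemma E.4 completes the proof. □

## F PROOFS OF THEOREM 4.2 AND COROLLARY 4.4

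**Step 1: Fix the law.** An incomplete final block costs at most $HW_\star\le HK\beta W_\star$, and at least $1/(2\mu)$ episodes remain. By Propositions 3.3 and 4.1, Algorithm 1 satisfies

$$\frac{\mathbb E[\mathrm{Reg}_K]}{HK}\le CL^3\beta W_\star+C\sqrt{nL^3/W_\star}+\Lambda\mu^{5/12}\le CL^3(n\beta)^{1/3}.$$

**Step 2: Apply duality.** Consider the deterministic agents whose choice depends only on the episode index and the current block's trajectories. They form a finite set. Conditioning on its random seeds shows that Algorithm 1 is a mixture of them. Hence, for each law, one such agent meets the bound.

The vector of their expected regrets is linear in the law. As the law ranges over $\mathcal C(\mu,\nu)$, these vectors form a bounded convex set. The minimax theorem, applied to its closure, gives one mixture that meets the bound for every law. This proves Theorem 4.2. □

**Step 3: Combine the bounds.** For $A\le S$, we have $\beta'=\beta$. Theorems 4.2 and 4.3 then match unless $x=nH^2\nu$ satisfies $x^{1/4}\le(n\beta)^{1/3}$.

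In that case $x^{1/4}\le1/S$, and $K\ge1/\nu$ gives $W_\nu=n/\sqrt x\in[1,K]$. The first and third terms of Lemma C.1 are each at most $HKS\sqrt x\le HKx^{1/4}$. This proves Corollary 4.4. □

## G PROOF OF THEOREM 4.3

Notation in this appendix is local, and returns are not normalized. Let $I\ge2$ be the largest power of two not exceeding $S/32$. Put

$$J=\min\{A,I\},\qquad M=IA\asymp n,\qquad N=IJ\asymp n'.$$

Then $4\le N\le M$. Fix $0<\Delta\le1/N$ and set $q=\Delta^2/M$.

**Step 1: Fix the layers.** The agent first descends a deterministic binary tree with $4I$ leaves. The leaves form layer 0, and their $4M$ rows are called *arms*. Layers 1, 2 and 3 follow. Layer 4 consists of two absorbing states $\top,\bot$. The reward is one at $\top$ and zero elsewhere.

In layers 0–3, every action stays in place with probability $1-1/H$. Otherwise it enters the next layer according to an *exit law*. The timing of these moves is therefore independent of the policy. Changing an exit law by $\varepsilon$ changes the row by $\varepsilon/H$.

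Give $\top$ and $\bot$ the *scores* $2$ and $-2$. The score $v$ of a row is the mean score under its exit law, and the score of a state is the maximum over its actions. Conditional on reaching layer 4, the largest probability of reaching $\top$ after exiting through a row is $(v+2)/4$.

Two fixed chains provide states of scores 0 and 1 in each of layers 1–3. Call their layer-1 states $u^0$ and $u^1$.

**Step 2: Define switches that fire quickly and recover slowly.** The environment keeps a counter $m$, initially zero. For $j\in\{0,\dots,J-1\}$, let $t_j=(m-jI)\bmod N$. Exactly one index satisfies $t_j<I$, and we call it *active*.

For $0\le i\le I$, the switch $\theta_{j,i}\in[-1,1]$ has magnitude

$$|\theta_{j,i}|=\begin{cases}0,&t_j<i,\\ 1,&i\le t_j\le I,\\ (N-1-t_j)/(N-1-I),&t_j>I.\end{cases}$$

A switch *fires* when its magnitude passes from zero to one. It then receives a fresh fair sign, which it keeps until it returns to zero. Initial signs are arbitrary. When $m$ increases by one, every switch that does not fire moves by at most $1/(N-1-I)\le4/N$.

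**Step 3: Define the downstream rows.** Let $\sigma$ range over $\{\pm1\}$. Unless stated otherwise, all actions at a state have the same exit law.

- In layer 3, state $c_{j,0,\sigma}$ exits to $\top$ with probability $(1+\sigma\theta_{j,0})/2$. State $c_{j,I,\sigma}$ does so with probability $(1-\sigma\theta_{j,I})/2$. Both otherwise exit to $\bot$.
- In layer 2, state $x_j$ exits to $c_{j,i,\sigma}$ with probability $(1+\sigma\theta_{j,i})/4$, for $i\in\{0,I\}$.
- In layer 1, state $x'_j$ exits to $x_j$.
- In layer 1, for $1\le i\le I$, an action congruent to $j$ modulo $J$ at state $y_{i,\sigma}$ exits to $x_j$ with probability $(1+\sigma\theta_{j,i})/2$. Otherwise it exits to the chain of score zero.

The construction uses at most $10I+6J+7\le S$ states. Any others are unreachable. Direct computation gives

$$v(x_j)=\theta_{j,0}^2-\theta_{j,I}^2=\mathbf 1\{j\text{ is active}\},\qquad v(y_{i,\sigma})=\frac{1+\sigma\theta_{j^\circ,i}}2, \tag{9}$$

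where $j^\circ$ is the active index.

**Step 4: Define the arms.** Let $p_0$ be uniform on $\{u^0,u^1\}$, and let $g_{j,i,\sigma}$ be uniform on $\{x'_j,y_{i,\sigma}\}$. Put $i^\circ=t_{j^\circ}+1$. The switch $(j^\circ,i^\circ)$ is currently zero and fires at the next increment of $m$.

Each arm has one of four types.

- An *idle* arm has exit law $p_0$.
- The unique *winner* has exit law
$$p_\star=(1-\Delta)p_0+\tfrac\Delta2\big(g_{j^\circ,i^\circ,+}+g_{j^\circ,i^\circ,-}\big).$$
- Each of the $M-1$ *decoys* has the law obtained from $p_\star$ by moving mass $\Delta/4$ from $u^1$ to $u^0$.
- A *retired* arm is attached to a switch $(j,i)$, $i\ge1$, that fired with sign $\xi$. Its law is
$$(1-|\theta_{j,i}|)p_0+|\theta_{j,i}|\,g_{j,i,-\xi}.$$
It becomes idle when the switch returns to zero.

By (9), the winner has score $1/2+\Delta/4$, while idle arms and decoys have score $1/2$.

Consider a retired arm. While its index $j$ remains active, $v(x'_j)=1$ and $v(y_{i,-\xi})=0$. Afterward, $v(x'_j)=0$ and $v(y_{i,-\xi})\le1$. The arm is released before $j$ becomes active again. Its score is therefore always at most $1/2$.

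**Step 5: Define the evolution.** Call the winner and the decoys *candidates*. Initially there are $M$ candidates, the winner is uniform among them, and all other arms are idle. Between episodes, a *refresh* occurs independently with probability $q$. It has two parts.

(a) With probability $1-\Delta$, the winner becomes idle. With probability $\Delta$, an *advance* occurs: $m$ increases by one, the firing switches receive a fair sign $\xi$, and the winner retires. It is attached to the switch that was $(j^\circ,i^\circ)$ before the increment.

(b) A uniformly chosen idle arm becomes a candidate. A new winner is then drawn uniformly from the $M$ candidates.

At most $N$ arms are retired, so at least $2M$ are idle. We also use the *plain process*, in which advances never occur and part (a) always makes the winner idle.

**Step 6: Verify Assumption 2.1.** Condition on the environment's full history and on a refresh. After part (a), the expected exit law of the old winner is

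$$(1-\Delta)p_0+\Delta\,\mathbb E_\xi\, g_{j^\circ,i^\circ,-\xi}=p_\star .$$

Thus the old winner loses its advantage with zero expected change in its row.

In part (a), every other exit law changes only upon an advance. Decoys then move by at most $\Delta\le1/N$, and retired arms by at most $4/N$. Downstream exit laws are affine in the switches, and firings have mean zero. Every exit law therefore has expected change of norm at most $4\Delta/N$ in part (a).

Part (b) affects any given arm with probability at most $2/M$ and moves it by at most $2\Delta$. Altogether, the drift of the kernel is at most

$$\frac{8q\Delta}{NH}=\frac{8\Delta^3}{MNH}. \tag{10}$$

Over $\ell$ episodes, the kernel is unchanged if there is no refresh. It moves by at most $2\Delta/H$ if there is no advance, and by at most $1/H$ in every case. Its conditional mean squared displacement is therefore at most

$$\frac{\ell(4q\Delta^2+q\Delta)}{H^2}\le\frac{2\Delta^3}{MH^2}\,\ell . \tag{11}$$

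For the plain process, the drift is at most $2\Delta^3/(MH)$ and the mean squared displacement is at most $4\Delta^4\ell/(MH^2)$.

**Step 7: Hide the winner.** This step applies to both processes. Fix an episode, and let $a$ be the number of episodes completed since the winner was drawn. Then $\mathbb Ea\le1/q$.

Condition on $a$, on the environment's history apart from the last draw of the winner, and on all observations preceding that draw. The winner is uniform among $M$ known candidates.

Let $\mathbb P_z$ be the law of the subsequent observations when $z$ wins. Let $\mathbb P_0$ be their law when all candidates are decoys. Bounding KL divergence by chi-square divergence, each use of $z$ contributes at most

$$\frac1H\cdot\frac{2(\Delta/4)^2}{(1-\Delta)/2}\le\frac{\Delta^2}{2H}$$

to $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$. Arms are used at most $aH$ times in total, so $\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le a\Delta^2/2$. By Pinsker's and Jensen's inequalities, any guess made before the episode identifies the winner with probability at most

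$$\frac1M+\sqrt{\frac{\Delta^2\,\mathbb Ea}{4M}}\le\frac34 . \tag{12}$$

**Step 8: Convert errors into regret.** A deterministic policy specifies in advance the arm $z_h$ it uses if it is in layer 0 at stage $h$. Let $\omega_h$ be the expected number of stages spent in layer 4, counted only on the event that the exit from layer 0 occurs at stage $h$. These weights do not depend on the policy. By Step 4, the regret of the episode is at least

$$\frac\Delta{16}\sum_h\omega_h\mathbf 1\{z_h\text{ is not the winner}\}.$$

The agent reaches a leaf by stage $H/4$. Since $H\ge24$, four exits occur in the next $\lfloor H/2\rfloor$ stages with probability bounded below by a universal constant. Hence $\sum_h\omega_h\ge cH$. By (12), both processes give $\mathbb E[\mathrm{Reg}_K]\ge cHK\Delta$.

**Step 9: Choose the gap.** By Step 6, the plain process belongs to $\mathcal C(\mu,\nu)$ with

$$\Delta_1=c\min\{(nH^2\nu)^{1/4},(nH\mu)^{1/3}\}.$$

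By (10) and (11), the process with advances belongs to it with

$$\Delta_2=c\big(n\min\{H^2\nu,\ n'H\mu\}\big)^{1/3}.$$

Both gaps are at most $(n^2H\mu)^{1/3}\le1/n\le1/N$, as required. Finally,

$$\Delta_1+\Delta_2\ge c\min\{(nH^2\nu)^{1/4},(n\beta')^{1/3}\}.$$

Choosing the process with the larger gap proves Theorem 4.3. □
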